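\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\average}{average}
\newcommand{\name}{\textsf{bAdag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\uPhi}{\underline{\Phi}}
\newcommand{\uLam}{\underline{\Lambda}}
\newcommand{\uD}{\underline{D}}

\title{Sharp convergence rates for the adaptive block coordinate\\ gradient method bAdag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \name\ algorithm of Seraghiti is a block coordinate version of AdaGrad for smooth nonconvex minimization. We determine how its worst-case rate depends on the problem data under the Gauss-Southwell (GS), Uniform Random (UR) and Cyclic (C) rules, in both the Euclidean and the $\ell_1$ norm. All three known bounds are improved, with no change to the algorithm or the assumptions. With $d$ blocks, the factor $d$ for UR becomes $\sqrt d$. For C, a multiplicative factor $\sqrt d\,L/\varsigma$, where $L$ is the global Lipschitz constant and $\varsigma$ the initial accumulator, gives way to an additive term that depends only logarithmically on $d$ and $\varsigma$. For long runs we prove lower bounds that match up to absolute constants and a constant rescaling of the block Lipschitz constants; the additive term is matched for five or more balanced blocks. It follows that the dimension in the rate cannot be replaced by the largest block size, as had been conjectured. The conjectured rate does hold if the blocks share their weights. The upper bounds extend to box constraints.
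\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x),
\end{equation}
where $f$ is smooth and bounded below, but need not be convex. A Block Coordinate Gradient (BCG) method splits the $N$ variables into $d$ blocks and takes a gradient step in one block at a time. The usual ways of choosing that block are:
\begin{enumerate}
\item the \emph{Gauss-Southwell} (GS) rule, which takes a block whose gradient has maximal Euclidean norm;
\item the \emph{Uniform Random} (UR) rule, which draws the blocks uniformly and independently;
\item the \emph{Cyclic} (C) rule, which visits the blocks $1,\dots,d$ repeatedly in this order.
\end{enumerate}

Seraghiti~\cite{Ser} recently equipped BCG with the step sizes of AdaGrad~\cite{DHS,MS}. The resulting method, \name, uses neither function values nor Lipschitz constants. Let $\Gamma_0$ be the initial gap, $\bar L$ the largest block Lipschitz constant of the gradient, $L$ its global Lipschitz constant, and $\varsigma$ the initial value of the accumulators. By~\cite[Theorem~4.5]{Ser}, the average gradient norm over $k+1$ iterations, or $T+1$ cycles, is at most
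\begin{equation}\label{eq:old}
\frac{\sqrt d\,\Theta}{\sqrt{k+1}}\ \ \text{(GS)},\qquad
\frac{d\,\Theta}{\sqrt{k+1}}\ \ \text{(UR, in expectation)},\qquad
\sqrt{2\Big(1+\frac{dL^2}{\varsigma^2}\Big)}\frac{\Theta}{\sqrt{T+1}}\ \ \text{(C)},
\end{equation}
where $\Theta=2\Gamma_0+2\sqrt\varsigma+2N\bar L\,[\log(2N\bar L/\sqrt\varsigma)-1]$.

The comments after that theorem raise two questions. The first is whether the dependence on $d$ can be reduced. The second is whether $N$ can be replaced in $\Theta$ by the size of the largest block, which is conjectured there to be possible. The factor $1/\varsigma$ also matters, since the experiments in~\cite{Ser} use $\varsigma=10^{-4}$. We answer both questions by finding the worst-case order of the three rates.

\paragraph*{Outline and Contributions}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:algo} recalls the algorithm. Upper bounds are proved in Section~\ref{sec:conv}, lower bounds in Section~\ref{sec:sharp}, and two extensions in Section~\ref{sec:ext}. The contributions are the following.
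\begin{enumerate}
\item Theorem~\ref{thm:upper} improves each bound in~\eqref{eq:old} for all values of the parameters. It adds bounds in the $\ell_1$ norm and a high-probability bound for UR. When all blocks have the constant $L\ge e^2\sqrt\varsigma$, the cyclic rate does not depend on $d$ at all (Corollary~\ref{cor:free}).
\item Theorem~\ref{thm:lower} gives the corresponding lower bounds, for arbitrary block Lipschitz constants. It disproves the conjecture for all three rules. For GS the conjecture fails even on a convex function (Proposition~\ref{prop:convex}).
\item A variant with shared weights attains the conjectured rate (Theorem~\ref{thm:shared}). For box constraints we obtain rates that do not depend on $\varsigma$ (Theorem~\ref{thm:box}).
\end{enumerate}
Table~\ref{tab:rates} shows the results in the simplest case.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Rule & Euclidean norm, \cite{Ser} & Euclidean norm, this paper & $\ell_1$ norm, this paper\\
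\midrule
GS & $\sqrt d\,\Theta$ & $\sqrt d\,\Phi$ & $\sqrt{dN}\,\Phi$\\[2pt]
UR & $d\,\Theta$ & $\sqrt d\,\Phi$ & $\sqrt d\,\Phi$\\[2pt]
C & $\sqrt d\,(L/\varsigma)\,\Theta$ & $\Phi+L\log d\,\sqrt{N\log\frac{\Phi}{N\sqrt\varsigma}}$ & $\Phi+NL\log d\,\sqrt{\log\frac{\Phi}{N\sqrt\varsigma}}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $(k+1)^{-1/2}$, or of $(T+1)^{-1/2}$ for C, up to absolute constants. There are $d\ge5$ blocks of equal size and equal constant $\bar L\ge10\sqrt\varsigma$, and $\Phi$ is of order $\Gamma_0+N\bar L\log(\bar L/\sqrt\varsigma)$. All entries in the last two columns are sharp.}
\label{tab:rates}
\end{table}

\paragraph*{Notation}
The blocks $b_1,\dots,b_d$ partition $\{1,\dots,N\}$, and $n_\ell=|b_\ell|$. For a vector $v$, we obtain $v^{(\ell)}$ by setting the components outside $b_\ell$ to zero. We write $g=\nabla f$ and $g_k=g(x_k)$, with components $g_{i,k}$. The $\ell_p$ norm is $\|\cdot\|_p$, and $\|\cdot\|$ is the Euclidean or the spectral norm. Finally, $a_+=\max(a,0)$ and $\sigma=\sqrt\varsigma$.

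\section{Related works}\label{sec:rel}

For nonconvex BCG with step sizes based on Lipschitz constants, rates were obtained by Patrascu and Necoara~\cite{PN} for random selection, by Nutini et al.~\cite{NLS} for greedy selection, and by Cai et al.~\cite{CSWD} for cyclic selection. The cyclic analysis in~\cite{Ser} follows Beck and Tetruashvili~\cite{BT}, which is the origin of its factor $\sqrt d$. For quadratic and for strongly convex problems, Sun and Hong~\cite{SH} and Li et al.~\cite{LZALH} obtained a logarithmic dependence on $d$ from the norm of the triangular truncation of a matrix~\cite{KP}. Lemma~\ref{lem:cycle} below is a nonlinear form of that estimate, proved by the classical halving argument of Rademacher and Menshov. We use it as a tool. What is specific to \name\ is that the resulting error enters the rate additively.

For full-gradient methods, Ward et al.~\cite{WWB} analyzed AdaGrad-Norm by separating the iterations in which the weight is below the Lipschitz constant from the others. The same idea is applied to each coordinate or block in~\cite{TP,WY}, and Lemma~\ref{lem:descent} is an integral version of it. Gratton et al.~\cite{GJT} studied the dimension dependence of the upper bounds for deterministic AdaGrad. Rates in the $\ell_1$ norm are due to Jiang et al.~\cite{JMM} and Liu et al.~\cite{LPZ}, among others.

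Lower bounds are commonly built by interpolating prescribed gradients in one variable~\cite{CGT}. In this way, Gratton et al.~\cite{GJT} showed that the exponent of $k$ for AdaGrad is essentially sharp. Jiang et al.~\cite{JMM} added up univariate examples to obtain an $\ell_1$ lower bound, and Crawshaw and Liu~\cite{CL} treated relaxed smoothness. Yang et al.~\cite{YLFH} made untuned gradient descent first increase the objective and then descend slowly. Our examples draw on these ideas. Their additional feature is that the increase produced by all $N$ coordinates is handed over to a single coordinate, or to a group of coupled blocks. We know of no earlier lower bound for block coordinate AdaGrad.

\section{The \name\ framework}\label{sec:algo}

We denote by $u_k=g_k^{(\ell_k)}$ the part of the gradient that is used at iteration $k$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 3.1: \name~\cite{Ser}}
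\begin{description}
\item[Step 0: Initialization.] Given $x_0$ and $\varsigma\in(0,1)$, set $w_{i,-1}=\sigma$ for all $i$, and $k=0$.
\item[Step 1: Block.] Choose $\ell_k$ by the GS, UR or C rule, and compute $u_k$.
\item[Step 2: Weights.] Set $w_{i,k}=\sqrt{w_{i,k-1}^2+u_{i,k}^2}$ for all $i$.
\item[Step 3: Update.] Set $s_{i,k}=-u_{i,k}/w_{i,k}$ and $x_{k+1}=x_k+s_k$. Increase $k$ and go to Step~1.
\end{description}}}
\end{center}

Only the variables and weights of the chosen block change. Ties in the GS rule may be broken arbitrarily. Under the C rule, block $\ell$ is chosen at the iterations $td+\ell-1$, for $t\ge0$.

\section{Convergence}\label{sec:conv}

We first bound the selected gradients and the steps for an \emph{arbitrary} sequence of blocks. The selection rule enters only afterwards. The assumptions are those of~\cite{Ser}.
\begin{description}
\item[AS.1:] $f$ is continuously differentiable.
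\item[AS.2:] $f(x)\ge\flow$ for all $x$.
\item[AS.3:] $\|g^{(\ell)}(x+s^{(\ell)})-g^{(\ell)}(x)\|\le L_\ell\|s^{(\ell)}\|$ for all $x$, $s$ and $\ell$.
\item[AS.4:] (C rule only) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x$ and $y$.
\end{description}
Let $\Gamma_0=f(x_0)-\flow$ and $\bar L=\max_\ell L_\ell$. To avoid trivial cases, we take $\Gamma_0$ and all $L_\ell$ positive. Define the convex function
\[
\varphi(a)=\int_\sigma^\infty\Big(\frac aw-1\Big)_+dw=
\begin{cases}a\log(a/\sigma)-a+\sigma&\text{if }a>\sigma,\\ 0&\text{otherwise.}\end{cases}
\]
For $p\in\{1,2\}$, our bounds involve the constants
\begin{equation}\label{eq:const}
\Phi=\Gamma_0+\sum_{\ell=1}^d n_\ell\,\varphi(L_\ell),\qquad
\Lambda_p=\sqrt{2\Phi\,(2\Phi+\mu_p^2\sigma)},\qquad
D=\sqrt{2N\log\Big(1+\frac{2\Phi}{N\sigma}\Big)},
\end{equation}
where $\mu_2=1$ and $\mu_1=\sqrt N$. We also set $\nu_2=\sqrt d$ and $\nu_1=\sum_\ell\sqrt{n_\ell}$.

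\begin{lemma}\label{lem:descent}
Suppose that AS.1--AS.3 hold. For every sequence of blocks and every $k\ge0$,
\[
f(x_{k+1})-\flow+\frac12\sum_{j=0}^k\sum_{i=1}^N\frac{u_{i,j}^2}{w_{i,j}}\le\Phi.
\]
\end{lemma}

\begin{proof}
For $i\in b_\ell$, let $\lambda_i=L_\ell$ and $\rho_i(w)=(\lambda_i-w)_+/w^2$. By AS.3,
\begin{equation}\label{eq:onestep}
f(x_{j+1})-f(x_j)\le g_j^Ts_j+\frac{L_{\ell_j}}2\|s_j\|^2
\le-\frac12\sum_i\frac{u_{i,j}^2}{w_{i,j}}+\frac12\sum_iu_{i,j}^2\,\rho_i(w_{i,j}).
\end{equation}
The function $\rho_i$ is nonincreasing and $u_{i,j}^2=w_{i,j}^2-w_{i,j-1}^2$. Therefore
\[
\frac12\sum_{j=0}^ku_{i,j}^2\,\rho_i(w_{i,j})\le\sum_{j=0}^k\int_{w_{i,j-1}}^{w_{i,j}}w\rho_i(w)\,dw\le\varphi(\lambda_i).
\]
Summing~\eqref{eq:onestep} over $j$ gives the claim.
\end{proof}

The next lemma collects the consequences that we need. Note that the bound on the steps is only logarithmic in $\Phi$.

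\begin{lemma}\label{lem:sums}
Suppose that AS.1--AS.3 hold. For every sequence of blocks,
\[
\sum_{j\ge0}\|u_j\|^2\le\Lambda_2^2,\qquad
\sum_{i=1}^N\Big(\sum_{j\ge0}u_{i,j}^2\Big)^{1/2}\le\Lambda_1,\qquad
\sum_{j\ge0}\|s_j\|^2\le D^2,\qquad
\sup_{j\ge0}\|u_j\|^2\le2\bar L\Phi.
\]
\end{lemma}

\begin{proof}
Fix $k$, and let $S_i=\sum_{j\le k}u_{i,j}^2=w_{i,k}^2-\sigma^2$ and $A_i=\sum_{j\le k}u_{i,j}^2/w_{i,j}$. Lemma~\ref{lem:descent} gives $\sum_iA_i\le2\Phi$. Since $A_i\ge S_i/w_{i,k}\ge w_{i,k}-\sigma$, we have
\[
w_{i,k}\le A_i+\sigma\qquad\text{and}\qquad S_i\le A_i(A_i+\sigma).
\]
Hence $\sum_iS_i\le\Lambda_2^2$, and $\sum_i\sqrt{S_i}\le\Lambda_1$ by the Cauchy-Schwarz inequality. Next,
\[
s_{i,j}^2=1-w_{i,j-1}^2/w_{i,j}^2\le2\log(w_{i,j}/w_{i,j-1}).
\]
By concavity of the logarithm, $\sum_{j\le k}\|s_j\|^2\le2\sum_i\log(1+A_i/\sigma)\le D^2$. Letting $k\to\infty$ proves the first three bounds. For the last one, AS.2 and AS.3 give
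\[
\flow\le f(x_j-u_j/\bar L)\le f(x_j)-\|u_j\|^2/(2\bar L),
\]
while $f(x_j)-\flow\le\Phi$ by Lemma~\ref{lem:descent}.
\end{proof}

For the C rule, we compare the gradient at the start of a cycle with the vector $\hat g_t=\sum_{j=td}^{td+d-1}u_j$ observed during that cycle.

\begin{lemma}\label{lem:cycle}
Under AS.4 and the C rule, $\|\hat g_t-g_{td}\|\le\lceil\log_2d\rceil\,L\,\|x_{(t+1)d}-x_{td}\|$.
\end{lemma}

\begin{proof}
Write $y_\ell=x_{td+\ell}$. For integers $0\le\alpha\le\beta\le d$, let
\[
\Delta(\alpha,\beta)=\sum_{\alpha<\ell\le\beta}\big(g^{(\ell)}(y_{\ell-1})-g^{(\ell)}(y_\alpha)\big).
\]
Then $\Delta(0,d)=\hat g_t-g_{td}$. We show by induction on $r$ that $\|\Delta(\alpha,\beta)\|\le rL\|y_\beta-y_\alpha\|$ whenever $\beta-\alpha\le2^r$. For $r=0$ the left-hand side vanishes. For $r\ge1$, choose an integer $\gamma\in[\alpha,\beta]$ within $2^{r-1}$ of both endpoints. Then
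\[
\Delta(\alpha,\beta)=\Delta(\alpha,\gamma)+\Delta(\gamma,\beta)+\sum_{\gamma<\ell\le\beta}\big(g(y_\gamma)-g(y_\alpha)\big)^{(\ell)}.
\]
The first two terms have disjoint supports, and so do $y_\gamma-y_\alpha$ and $y_\beta-y_\gamma$. By induction and Pythagoras' theorem, the sum of the first two terms has norm at most $(r-1)L\|y_\beta-y_\alpha\|$. The last term has norm at most $L\|y_\gamma-y_\alpha\|\le L\|y_\beta-y_\alpha\|$.
\end{proof}

We can now state the improved convergence theorem.

\begin{theorem}\label{thm:upper}
Suppose that AS.1--AS.3 hold, apply \name\ to~\eqref{eq:problem}, and let $p\in\{1,2\}$.
\begin{itemize}
\item \textbf{GS:} for all $k\ge0$,
\begin{equation}\label{eq:GS}
\average_{0\le j\le k}\|g_j\|_p\le\frac{\nu_p\,\Lambda_2}{\sqrt{k+1}}.
\end{equation}
\item \textbf{C:} if AS.4 also holds, then for all $T\ge0$,
\begin{equation}\label{eq:C}
\average_{0\le t\le T}\|g_{td}\|_p\le\frac{\Lambda_p+\mu_p\lceil\log_2d\rceil\,LD}{\sqrt{T+1}}.
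\end{equation}
\item \textbf{UR:} we have
\begin{equation}\label{eq:UR}
\E\Big[\average_{0\le j\le k}\|g_j\|_2\Big]\le\frac{\sqrt d\,\Lambda_2}{\sqrt{k+1}},\qquad
\E\Big[\average_{0\le j\le k}\|g_j\|_1\Big]\le\frac{\sqrt{ed}\,\Lambda_1}{\sqrt{k+1}},
\end{equation}
the first for all $k\ge0$ and the second for $k+1\ge d\log d$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:whp}
\average_{0\le j\le k}\|g_j\|_2\le\sqrt{\frac{2d\,\big(\Lambda_2^2+2\bar L\Phi\log(1/\delta)\big)}{k+1}}\qquad\text{for all }k\ge0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We repeatedly bound an average by the corresponding root mean square.

\textbf{GS:} Every block satisfies $\|g_j^{(\ell)}\|\le\|u_j\|$, so $\|g_j\|_p\le\nu_p\|u_j\|$. The first bound of Lemma~\ref{lem:sums} gives~\eqref{eq:GS}.

\textbf{C:} Each coordinate is updated once per cycle. The first two bounds of Lemma~\ref{lem:sums} therefore give $\sum_{t\le T}\|\hat g_t\|_p\le\sqrt{T+1}\,\Lambda_p$. The steps within a cycle are orthogonal, so $\sum_t\|x_{(t+1)d}-x_{td}\|^2\le D^2$. By Lemma~\ref{lem:cycle} and $\|\cdot\|_p\le\mu_p\|\cdot\|$,
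\[
\sum_{t\le T}\|\hat g_t-g_{td}\|_p\le\sqrt{T+1}\,\mu_p\lceil\log_2d\rceil\,LD.
\]
Adding the two estimates gives~\eqref{eq:C}.

\textbf{UR:} Let $\E_j$ be the expectation given $\ell_0,\dots,\ell_{j-1}$. Then $\|g_j\|^2=d\,\E_j\|u_j\|^2$ and $\|g_j\|_1=d\,\E_j\|u_j\|_1$. Lemma~\ref{lem:sums} holds for every realization. Thus $\E\sum_j\|g_j\|^2\le d\Lambda_2^2$, which gives the first bound in~\eqref{eq:UR}.

Let $m_\ell$ be the number of $j\le k$ with $\ell_j=\ell$. It is binomial, so Jensen's inequality gives
\[
\E\max_\ell m_\ell\le\log\sum_\ell\E\,e^{m_\ell}\le\log d+\frac{(e-1)(k+1)}d\le\frac{e(k+1)}d
\]
when $k+1\ge d\log d$. Applying the Cauchy-Schwarz inequality to each coordinate, we obtain $\sum_{j\le k}\|u_j\|_1\le\Lambda_1\max_\ell\sqrt{m_\ell}$. Hence $\E\sum_{j\le k}\|g_j\|_1\le\Lambda_1\sqrt{ed(k+1)}$, which is the second bound.

Finally, let $G=2\bar L\Phi$ and $Z_j=\|u_j\|^2/G\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_je^{-Z_j}\le\exp(-\|g_j\|^2/(2dG))$. By the tower property,
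\[
\E\exp\Big(\sum_{j\le k}\Big[\frac{\|g_j\|^2}{2dG}-Z_j\Big]\Big)\le1.
\]
We know that $\sum_jZ_j\le\Lambda_2^2/G$. Monotone convergence then yields $\E\exp\big(\sum_{j\ge0}\|g_j\|^2/(2dG)\big)\le e^{\Lambda_2^2/G}$, and Markov's inequality gives~\eqref{eq:whp}.
\end{proof}

Under AS.4 one may always take $L_\ell=L$. With this choice, the number of blocks disappears from the cyclic rate.

\begin{corollary}\label{cor:free}
Suppose that AS.1--AS.4 hold with $L_1=\dots=L_d=L\ge e^2\sigma$. Under the C rule,
\[
\average_{0\le t\le T}\|g_{td}\|\le\Big(1+\sqrt{\tfrac2N}\,\lceil\log_2d\rceil\Big)\frac{\Lambda_2}{\sqrt{T+1}}\le\frac{3\Lambda_2}{\sqrt{T+1}}.
\]
\end{corollary}

\begin{proof}
Let $y=\Phi/(NL)$. Then $y\ge\log(L/\sigma)-1\ge\max\{1,\frac12\log(L/\sigma)\}$, and so
\[
\log(1+2yL/\sigma)\le\log(L/\sigma)+\log(1+2y)\le4y^2.
\]
Hence $LD\le\sqrt{8N}\,Ly\le\sqrt{2/N}\,\Lambda_2$. It remains to use~\eqref{eq:C} and $\lceil\log_2d\rceil^2\le2d\le2N$.
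\end{proof}

\subsection{Comparison with previous works}

The Euclidean bounds in \eqref{eq:GS}--\eqref{eq:UR} are smaller than those in~\eqref{eq:old} for all values of the parameters. To see this, put $y=2N\bar L/\sigma$. Since $\varphi$ is convex and $\varphi(0)=0$,
\[
\Theta-2\Gamma_0-\sigma=\sigma(y\log y-y+1)\ge\varphi(2N\bar L)\ge2N\varphi(\bar L).
\]
Thus $\Theta\ge2\Phi+\sigma>\Lambda_2$. Moreover $D^2\le4\Phi/\sigma\le\Theta^2/(2\sigma^2)$. For $p=2$, the numerator of~\eqref{eq:C} is therefore less than $(1+\sqrt d\,L/\sigma)\Theta\le\sqrt{2(1+dL^2/\varsigma^2)}\,\Theta$.

In passing from $\Theta$ to $\Lambda_2$, the factor $N\log N$ becomes $N$, and each block contributes through its own constant $L_\ell$. For UR, the factor $\sqrt d$ is the one obtained in~\cite{PN} with known Lipschitz constants. Corollary~\ref{cor:free} is free of $d$ without the Mahalanobis-type Lipschitz constants of~\cite{CSWD}, which~\cite{Ser} suggested for this purpose.

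\section{Sharpness of the rates}\label{sec:sharp}

We start with an explicit example showing how the dimension enters the rate. Each of $N-1$ coordinates overshoots once and raises the objective. The last coordinate then has to undo the whole increase.

\begin{proposition}\label{prop:convex}
Let $d=N\ge2$, so that all blocks have size one. There is a convex $f$ with $\Gamma_0=2$ and $\bar L\le30$ on which \name\ with the GS rule has $\|g_j\|\ge\sqrt d$ for all $j\le(N-1)^2/17$. Hence any bound $\sqrt d\,\Theta'/\sqrt{k+1}$ on the average gradient norm, valid for all $k$, requires $\Theta'\ge(N-1)/\sqrt{17}$.
\end{proposition}

\begin{proof}
Let $\Psi(t)=\int_0^t\min(1,z_+)\,dz$. With the convention $\xi_0=1$, define
\[
f(\xi_1,\dots,\xi_N)=\sum_{i=1}^{N-1}\Psi(2\xi_{i-1}-5\xi_i)+\Psi(1+\xi_1+\dots+\xi_{N-1}-2\xi_N).
\]
This function is convex and nonnegative, with $f(0)=2$ and $\bar L\le25+4+1$. Start at the origin, and let $\theta=4/\sqrt{16+\varsigma}$.

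Suppose that $i<N$, that $\xi_1=\dots=\xi_{i-1}=\theta$, and that the other variables vanish. The partial derivative in $\xi_i$ is then $-4$, and all the others lie in $\{1,3,-2\}$. So GS selects $\xi_i$ and moves it to $\theta$.

After $N-1$ such steps the gradient is $(1,\dots,1,-2)$. It keeps this value, and only $\xi_N$ is updated, as long as $2\xi_N\le\theta(N-1)$. After $r$ updates of $\xi_N$ we have $\xi_N\le\sum_{s=1}^rs^{-1/2}\le2\sqrt r$. The condition therefore holds for $r\le(N-1)^2/17$. For the last claim, take $k=\lfloor(N-1)^2/17\rfloor$.
\end{proof}

We now turn to general parameters. Fix the partition, $\varsigma\in(0,1)$, positive numbers $\Gamma_0,L_1,\dots,L_d$, and $L\ge\bar L$. We call $f$ \emph{admissible} if it satisfies AS.1--AS.4 with these constants and $f(0)-\flow=\Gamma_0$. Three lemmas are needed. The first shows that an increase of the size allowed in Lemma~\ref{lem:descent} can occur while the gradient stays arbitrarily small.

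\begin{lemma}\label{lem:climb}
For all $\lambda,\eta>0$, there are an integer $M\ge0$ and a number $\gamma>0$ with the following property. For every $\epsilon\in[0,\gamma]$ there is $q\in C^1(\R)$ such that $q(0)=0$, $|q'|\le\eta$, and $q'$ is $\frac45\lambda$-Lipschitz, and the iterates $z_0=0,z_1,\dots$ of univariate \name\ on $q$ satisfy:
\begin{itemize}
\item[(i)] $q'(z_r)=-\gamma$ for $r<M$, and $q'=-\epsilon$ on $[z_M,\infty)$;
\item[(ii)] $q(z_r)\ge-\eta$ for $r\le M$, and $q(z_M)\ge2\varphi(\lambda/5)-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=\lambda/5$. If $a\le\sigma$, take $M=0$, $\gamma=\eta$ and $q(z)=-\epsilon z$. Otherwise, for $M\ge2$, set
\[
\gamma^2=\frac{a^2-\varsigma}{M-1},\qquad\omega_r=\sqrt{\varsigma+(r+1)\gamma^2},\qquad z_{r+1}=z_r+\frac\gamma{\omega_r}\qquad(0\le r<M).
\]
Let $q'=-\gamma$ on $(-\infty,0]$, and
\[
q'(z)=-\gamma+4a\min(z-z_r,\,z_{r+1}-z)\qquad\text{on }[z_r,z_{r+1}],\quad 0\le r\le M-2.
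\]
Let $q'$ go affinely from $-\gamma$ to $-\epsilon$ on $[z_{M-1},z_M]$, and stay equal to $-\epsilon$ afterwards. The affine piece has slope at most $\omega_{M-1}\le\sqrt2\,a$, so $q'$ is $4a$-Lipschitz. Also $|q'|\le\gamma(1+2a/\sigma)$. The points $z_0,\dots,z_M$ are the iterates of the algorithm, and (i) holds.

For $r\le M-2$ we have $\omega_r\le a$, and hence
\[
q(z_{r+1})-q(z_r)=\gamma^2\Big(\frac a{\omega_r^2}-\frac1{\omega_r}\Big)\ge0.
\]
These increments form a Riemann sum, of mesh $\gamma^2$, for $\int_\varsigma^{a^2}(a/v-v^{-1/2})\,dv=2\varphi(a)$. The interval $[z_{M-1},z_M]$ has length at most one, so $q$ loses at most $\gamma$ on it. Since $\gamma\to0$ as $M\to\infty$, all the requirements hold for a large $M$ that does not depend on $\epsilon$.
\end{proof}

A sum of such functions need not be bounded below. We truncate the sum rather than its terms. This is what allows one coordinate to use the increase produced by the others.

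\begin{lemma}\label{lem:trunc}
Let $\beta=(\Gamma_0\min_\ell L_\ell/20)^{1/2}$. Suppose that $F\in C^1(\R^N)$ satisfies AS.3 and AS.4 with constants $0.95L_\ell$ and $0.95L$, that $F(0)=0$, and that $\|\nabla F\|\le\beta$. Then there is an admissible $f$ such that $\nabla f=\nabla F$ wherever $F\ge-\Gamma_0/2$.
\end{lemma}

\begin{proof}
Let $f=\psi\circ F$, where $\psi(0)=0$ and $\psi'(v)=\min\{1,(v/\Gamma_0+3/2)_+\}$. Then $\psi\ge-\Gamma_0$, and $\psi'=1$ on $[-\Gamma_0/2,\infty)$. Moreover,
\[
\nabla f(x)-\nabla f(y)=\psi'(F(x))\big(\nabla F(x)-\nabla F(y)\big)+\big(\psi'(F(x))-\psi'(F(y))\big)\nabla F(y).
\]
We have $0\le\psi'\le1$, and the last term has norm at most $\beta^2\|x-y\|/\Gamma_0$. This gives AS.3 and AS.4.
\end{proof}

The third lemma provides a gradient that the C rule never observes. It is proved in the Appendix.

\begin{lemma}\label{lem:hidden}
There is an absolute constant $\kappa_0>0$ such that the following holds for all $m\ge2$, $n\ge1$ and $\tau>0$. Split $\R^{2mn}$ into $2m$ blocks of size $n$. Let $\one_\ell$ be the indicator vector of the first $\ell$ blocks, and let $\one=\one_{2m}$. There are a vector $c$ and a function $V\in C^2(\R^{2mn})$ with bounded gradient such that:
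\begin{itemize}
\item[(i)] $V$ satisfies AS.3 with all constants equal to $\tau$, and AS.4 with constant $1+\tau$;
\item[(ii)] $V$ and $(\nabla V)^{(\ell+1)}$ vanish at $t\one+\one_\ell$, for all real $t$ and $0\le\ell<2m$;
\item[(iii)] $\nabla V(t\one)=-c$ for all $t$, where $\one^Tc=0$ and $\|c\|_1\ge\kappa_0\,mn\log(4m)$.
\end{itemize}
\end{lemma}

Let $\uPhi$, $\uLam_p$ and $\uD$ be the constants in~\eqref{eq:const} computed with $L_\ell/5$ in place of $L_\ell$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Fix the parameters as above, a selection rule, and $p\in\{1,2\}$. For every sufficiently large $k$ (or $T$), there is an admissible $f$ on which \name, started at the origin, behaves as follows.
\begin{itemize}
\item \textbf{GS:} provided that $d\ge2$ when $p=1$,
\[
\min_{j\le k}\|g_j\|_p\ge\kappa\,\frac{\nu_p\,\uLam_2}{\sqrt{k+1}}.
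\]
\item \textbf{C:} $\min_{t\le T}\|g_{td}\|_p\ge\kappa\,\uLam_p/\sqrt{T+1}$. If $d\ge5$ and $n_\ell\ge N/(2d)$ for all $\ell$, then
\begin{equation}\label{eq:Clow}
\min_{t\le T}\|g_{td}\|_p\ge\kappa\,\frac{\uLam_p+\mu_p(\log d)\,L\uD}{\sqrt{T+1}}.
\end{equation}
\item \textbf{UR:} with probability at least $1/2$,
\[
\min_{j\le k}\|g_j\|_p\ge\kappa\,\frac{\sqrt d\,\uLam_p}{\sqrt{k+1}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For the C rule, put $k=Td$. In each case we construct a function $F$ as in Lemma~\ref{lem:trunc}, run \name\ on $F$, and verify that
\begin{equation}\label{eq:floor}
F(x_j)\ge-\Gamma_0/2\qquad(0\le j\le k).
\end{equation}
By induction on $j$, the run on the admissible function $f$ of that lemma then has the same iterates and gradients up to iteration $k$. All limits below are taken as $k\to\infty$, with the other parameters fixed.

Let $\eta=\min\{\Gamma_0/(4N),\,\beta/(2\sqrt N)\}$, and let $M_\ell,\gamma_\ell$ be given by Lemma~\ref{lem:climb} with $\lambda=L_\ell$. For slopes $\epsilon_i\in[0,\gamma_\ell]$, $i\in b_\ell$, let $q_i$ be the corresponding functions. We call block $\ell$ \emph{ready} once it has been updated $M_\ell$ times.

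\textbf{The separable construction.}
Let $F(\xi)=\sum_iq_i(\xi_i)$, with slopes $\epsilon_i=O(k^{-1/2})$ to be chosen. This function satisfies the hypotheses of Lemma~\ref{lem:trunc}. Each coordinate follows its own univariate run, so $|g_{i,j}|\ge\epsilon_i$ for all $i$ and $j$. Once its block is ready, $r$ further updates of coordinate $i$ lower $q_i$ by at most
\begin{equation}\label{eq:loss}
\sum_{s=1}^r\frac{\epsilon_i^2}{\sqrt{\varsigma+s\epsilon_i^2}}\le2\Big(\sqrt{\varsigma+r\epsilon_i^2}-\sigma\Big)\le\frac{r\epsilon_i^2}\sigma.
\end{equation}
Let $k_0=\lceil\sqrt k\rceil$. We claim that, for large $k$, \eqref{eq:floor} follows from two conditions:
\begin{itemize}
\item[(a)] all blocks are ready after $k_0$ iterations;
\item[(b)] in the first $k$ iterations, the updates of ready blocks lower $F$ by at most $\uPhi/4$ in total.
\end{itemize}
Indeed, for $j\le k_0$, Lemma~\ref{lem:climb}(ii) and~\eqref{eq:loss} give $F(x_j)\ge-\Gamma_0/4-O(k_0/k)$. For $k_0<j\le k$, conditions (a) and (b) give
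\[
F(x_j)\ge2(\uPhi-\Gamma_0)-\Gamma_0/4-\uPhi/4\ge-\Gamma_0/2.
\]

To check (b), we use the slope $\epsilon(p,R)=\uLam_p/(16\mu_p^2\sqrt R)$. With $y=\uPhi/(8\mu_p^2)$, the definition of $\uLam_p$ gives $R\,\epsilon(p,R)^2\le y(y+2\sigma)$. By~\eqref{eq:loss}, a coordinate with this slope loses at most $2y$ in $R$ updates of its ready block. Thus $\mu_p^2$ such coordinates lose at most $\uPhi/4$ together.

\textbf{Case 1: GS.}
Let $\epsilon=\epsilon(2,k+1)$, and let $b_{\ell^*}$ be a smallest block. Give one of its coordinates the slope $\epsilon$ and its other coordinates the slope zero. In every other block $b_\ell$, take $\epsilon_i=\epsilon/(2\sqrt{n_\ell})$.

For large $k$, a block $\ell$ that is not ready has gradient norm at least $\gamma_\ell>\epsilon$. A ready block has gradient norm $\epsilon$ if $\ell=\ell^*$, and $\epsilon/2$ otherwise. Hence all blocks are ready after $\sum_\ell M_\ell$ iterations, and only $\ell^*$ is selected afterwards. This proves (a) and (b). The vector of slopes has Euclidean norm at least $\epsilon\sqrt d/2$. If $d\ge2$, its $\ell_1$ norm is at least $\frac\epsilon2\sum_{\ell\ne\ell^*}\sqrt{n_\ell}\ge\epsilon\nu_1/4$.

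\textbf{Case 2: UR, and the first bound for C.}
Let $R=2(k+1)/d$ for UR, and $R=T+1$ for C. Give $\mu_p^2$ coordinates the slope $\epsilon(p,R)$, and the others the slope zero. Conditions (a) and (b) hold if each block $\ell$ is selected at least $M_\ell$ times in the first $k_0$ iterations, and at most $R$ times in the first $k$. For C this is true when $k$ is large. For UR its probability tends to one, by the law of large numbers. The vector of slopes has $\ell_p$ norm $\uLam_p/(16\sqrt R)$, as required.

\textbf{Case 3: the second term for C.}
It suffices to obtain the second term of~\eqref{eq:Clow} alone. We can then use whichever of the two examples gives the larger bound, and halve $\kappa$.

Let $n=\min_\ell n_\ell$ and $m=\lfloor2d/5\rfloor$. Then $m\ge\max(2,d/4)$ and $mn\ge N/8$. Set aside the $2m$ blocks with the smallest values of $n_\ell\varphi(L_\ell/5)$. Let $F_1$ be the sum of the $q_i$, with $\epsilon_i=0$, over the remaining blocks, of which there are at least $d/5$. Along the run, $F_1\ge-\Gamma_0/4$. After $\max_\ell M_\ell$ cycles,
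\begin{equation}\label{eq:F1}
F_1\ge\tfrac25(\uPhi-\Gamma_0)-\Gamma_0/4.
\end{equation}

Next let $W=\sigma+\uPhi/(8N)$ and $\omega_r=\sigma(1-h^2)^{-(r+1)/2}$, where $h\in(0,1)$ is determined by $\omega_{T+1}=W$. Then $\omega_{-1}=\sigma$ and $\omega_r^2=\omega_{r-1}^2+(h\omega_r)^2$. Also, by concavity of the logarithm,
\begin{equation}\label{eq:h}
\lim_{T\to\infty}(T+1)Nh^2=2N\log(W/\sigma)\ge\uD^2/16.
\end{equation}
Define $\tilde q$ by $\tilde q(0)=0$ and $\tilde q'(rh)=-h\omega_r$ for $0\le r\le T+1$, with $\tilde q'$ affine between these points and constant outside them. Univariate \name\ on $\tilde q$ visits $0,h,\dots,(T+1)h$. The recurrence for $\omega_r$ gives
\[
\omega_r-\omega_{r-1}\le h^2\omega_r\le2(\omega_r-\omega_{r-1}).
\]
Hence $\tilde q'$ is $h^2W$-Lipschitz and bounded by $hW$, and
\begin{equation}\label{eq:qtilde}
\tilde q(rh)\ge-\sum_{s=1}^rh^2\omega_s\ge-\min\{rh^2W,\ \uPhi/(4N)\}\qquad(0\le r\le T+1).
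\end{equation}

Choose $n$ coordinates in each of the blocks set aside. Collect them, in the order of the cycle, in a vector $y\in\R^{2mn}$. Take $V$ from Lemma~\ref{lem:hidden} with $\tau=\min_\ell L_\ell/(4L)$, and define
\[
F=F_1+\sum_{i=1}^{2mn}\tilde q(y_i)+\frac L2\,h^2\,V(y/h).
\]
The terms in $y$ share no variable with $F_1$. Their gradient is uniformly $O(h)$, their block constants are at most $h^2W+L_\ell/8$, and their global constant is at most $h^2W+5L/8$. Since $\|\nabla F_1\|\le\beta/2$, Lemma~\ref{lem:trunc} applies for large $T$.

By Lemma~\ref{lem:hidden}(ii) and induction, $y$ moves through the points $h(t\one+\one_\ell)$, and $V$ contributes nothing to $F(x_j)$ or to $u_j$. During the first $\max_\ell M_\ell$ cycles, \eqref{eq:qtilde} gives $F(x_j)\ge-\Gamma_0/4-O(h^2)$. Afterwards, \eqref{eq:F1} and~\eqref{eq:qtilde} give
\[
F(x_j)\ge\tfrac25(\uPhi-\Gamma_0)-\Gamma_0/4-\uPhi/4\ge-\Gamma_0/2.
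\]
This proves~\eqref{eq:floor}.

The part of $g_{td}$ corresponding to $y$ is $-h(\omega_t\one+Lc/2)$. Subtracting the mean from the entries of a vector at most doubles its $\ell_1$ norm, and $\one^Tc=0$. Thus $\|g_{td}\|_1\ge hL\|c\|_1/4$. Since $\|g_{td}\|_2\ge\|g_{td}\|_1/\sqrt N$, we obtain for both values of $p$ that
\[
\|g_{td}\|_p\ge\frac{\kappa_0}{32}\,\mu_p(\log d)\,L\,h\sqrt N.
\]
Together with~\eqref{eq:h}, this completes the proof.
\end{proof}

We add some comments on the two theorems.
\begin{enumerate}
\item The ratio $\varphi(a/5)/\varphi(a)$ depends only on $a/\sigma$. It is positive and continuous for $a\ge10\sigma$, and it tends to $1/5$. So if no $L_\ell$ lies in $(\sigma,10\sigma)$, the constants $\uLam_p$ and $\uD$ are within an absolute factor of $\Lambda_p$ and $D$. This justifies Table~\ref{tab:rates}.

\item The term $N\bar L\log(\bar L/\sigma)$ is necessary under all three rules, even for blocks of size one. Take $d=N\to\infty$, with $\Gamma_0$, $\varsigma$ and $L_\ell=L\ge10\sigma$ fixed. The Euclidean lower bounds grow like $N^{3/2}$ for GS and UR, and like $N$ for C. With the conjectured $\Theta$, the bounds~\eqref{eq:old} would grow like $\sqrt N$ for GS and C, and like $N$ for UR. The conjecture is therefore false for each rule.

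\item In the Euclidean norm, GS and UR have the same worst-case order, and the factor $\sqrt d$ cannot be removed. In the $\ell_1$ norm they differ. In the setting of Table~\ref{tab:rates}, the worst-case number of iterations needed to reach a small tolerance is of order $N$ times \emph{larger} for GS than for UR.

\item In~\eqref{eq:Clow}, $L$ can be arbitrarily large while the $L_\ell$ stay fixed. Hence no cyclic bound of order $T^{-1/2}$ holds in general with a constant depending only on the data of AS.1--AS.3. Some restriction on $d$ is needed in~\eqref{eq:Clow}. For $d=2$ we have $\|g_{2t}^{(2)}-u_{2t-1}\|\le L_2\|s_{2t-1}\|$, so $L$ plays no role. We do not determine the sharp second term for $d\in\{3,4\}$ or for very unequal blocks.

\item Multiplying the steps by a learning rate $\alpha$ amounts to running \name\ on $y\mapsto f(\alpha y)/\alpha$. Both theorems thus hold for every learning rate, with $\Gamma_0/\alpha$, $\alpha L_\ell$ and $\alpha L$ in place of $\Gamma_0$, $L_\ell$ and $L$.
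\end{enumerate}

\section{Extension to shared weights and box-constrained problems}\label{sec:ext}

The factor $N$ arises because each of $N$ weights has to grow separately. This suggests sharing the weights, as is done in memory-efficient versions of AdaGrad~\cite{AGKS,NN}. Let $n_{\max}=\max_\ell n_\ell$. In \emph{shared} \name, there are only $n_{\max}$ weights, and the $r$-th coordinate of every block uses and updates the $r$-th weight. For $d=1$ this is still AdaGrad.

\begin{theorem}\label{thm:shared}
The Euclidean bounds of Theorem~\ref{thm:upper} hold for shared \name, with $\Phi$ replaced by $\Gamma_0+n_{\max}\varphi(\bar L)$, and with $N$ replaced by $n_{\max}$ in $D$.
\end{theorem}

\begin{proof}
Index the entries of $u_j$ and $s_j$ by their position in the selected block, padding with zeros up to length $n_{\max}$. Their norms are unchanged, and the weights and steps satisfy the same formulas as in Algorithm~3.1. Inequality~\eqref{eq:onestep} holds with $\lambda_i=\bar L$. Lemmas~\ref{lem:descent} and~\ref{lem:sums} therefore hold with $n_{\max}$ indices. The Euclidean bounds used only the estimates for $\|u_j\|$ and $\|s_j\|$, together with Lemma~\ref{lem:cycle}, which does not involve the weights.
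\end{proof}

We now minimize $f$ over a box $\mathcal C$, starting from $x_0\in\mathcal C$. Let $P_{\mathcal C}$ be the projection onto $\mathcal C$, and let $v_k=P_{\mathcal C}(x_k-g_k)-x_k$. The box-constrained algorithm of~\cite[Section~5]{Ser} is Algorithm~3.1 with
\[
u_k=-v_k^{(\ell_k)}\qquad\text{and}\qquad s_{i,k}=-u_{i,k}/\max(1,w_{i,k}),
\]
where the GS rule compares the norms $\|v_k^{(\ell)}\|$. The constants proved there contain a factor $1/\varsigma$ for GS and UR, and $1/\varsigma^2$ for C. Neither factor is needed.

\begin{theorem}\label{thm:box}
Theorem~\ref{thm:upper} holds for box-constrained \name, with $v_j$ in place of $g_j$ and with
\[
\Phi=\Gamma_0+\sum_\ell n_\ell L_\ell(\log L_\ell)_+,\qquad
\Lambda_p=\sqrt{2\Phi(2\Phi+\mu_p^2)},\qquad
D=\sqrt{4N\log(1+2\Phi/N)}.
\]
\end{theorem}

\begin{proof}
Let $\hat w_{i,j}=\max(1,w_{i,j})$. The iterates are feasible, because in each coordinate $x_{j+1}$ lies between $x_j$ and $x_j+v_j$. The projection then gives $g_{i,j}u_{i,j}\ge u_{i,j}^2$, so~\eqref{eq:onestep} holds with $\hat w$ in place of $w$. Since
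\[
\int_0^\infty w\,\rho_i(\max(1,w))\,dw\le\lambda_i(\log\lambda_i)_+,
\]
Lemma~\ref{lem:descent} holds with $\hat w$ and the new $\Phi$.

Put $\tilde w_{i,j}^2=1+\sum_{r\le j}u_{i,r}^2$. Then $\tilde w_{i,j}^2/2\le\hat w_{i,j}^2\le\tilde w_{i,j}^2$. The proof of Lemma~\ref{lem:sums} applies to $\tilde w$ with $\sigma=1$, at the cost of a factor $2$ in the bound on $\sum_j\|s_j\|^2$. Its last bound holds for $g_j^{(\ell_j)}$, and hence for $u_j$.

Finally, $x_{td}$ and $x_{td+\ell-1}$ agree on block $\ell$ under the C rule. The projection is nonexpansive in each coordinate, so
\[
\|v^{(\ell)}_{td+\ell-1}-v^{(\ell)}_{td}\|\le\|g^{(\ell)}_{td+\ell-1}-g^{(\ell)}_{td}\|.
\]
Thus Lemma~\ref{lem:cycle} holds for $v$, and the proof of Theorem~\ref{thm:upper} applies unchanged.
\end{proof}

\section{Conclusion}

We improved the convergence rates of \name\ under the three selection rules and proved corresponding lower bounds. The rates are governed by $\Phi$, the initial gap plus the total increase that the coordinates can cause while their weights are small. This quantity is linear in the dimension in the worst case, and sharing the weights reduces the dimension to the largest block size. The lower bounds concern long runs, with a function that depends on the length of the run. The exact behavior over short runs remains open.

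\appendix
\section{Appendix: proof of Lemma~\ref{lem:hidden}}

We combine two classical devices. The first is a discrete Hilbert transform, the standard example of a matrix with a large triangular truncation (see~\cite{KP}). The second is a logarithmic cutoff, as in the usual examples of functions with bounded pure and unbounded mixed second derivatives.

\textbf{The matrix.}
We need $K\in\R^{m\times m}$ with zero row and column sums such that
\begin{equation}\label{eq:K}
\|K\|\le1\qquad\text{and}\qquad\Big|\sum_{a>b}K_{ab}\Big|\ge\kappa_0\,m\log(4m).
\end{equation}
For $m=2$, take $K=\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. For $m\ge3$, let $K_{aa}=0$ and $K_{ab}=\frac1m\cot\frac{\pi(a-b)}m$ for $a\ne b$. This matrix is circulant and skew-symmetric, so its row and column sums vanish. Its singular values are $|E_j|/m$ for $0\le j<m$, where
\[
E_j=\sum_{r=1}^{m-1}\cot\frac{\pi r}m\,\sin\frac{2\pi rj}m.
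\]
Clearly $E_0=0$. The identity
\[
\cot z\,\big[\sin(2(j+1)z)-\sin(2jz)\big]=\cos(2(j+1)z)+\cos(2jz)
\]
gives $E_1=m-2$, and $E_{j+1}-E_j=-2$ for $1\le j\le m-2$. Hence $E_j=m-2j$ for $1\le j<m$, and $\|K\|\le1$.

Next, pair $r$ with $m-r$, and use $\cot z\ge1/(2z)$ on $(0,\pi/3]$. This gives
\[
\sum_{a>b}K_{ab}=\sum_{r=1}^{m-1}\Big(1-\frac rm\Big)\cot\frac{\pi r}m
=\sum_{1\le r<m/2}\Big(1-\frac{2r}m\Big)\cot\frac{\pi r}m
\ge\frac m{6\pi}\sum_{1\le r\le m/3}\frac1r.
\]
Thus~\eqref{eq:K} holds for all $m\ge2$ with an absolute constant $\kappa_0>0$.

\textbf{The quadratic.}
Let $H$ be the symmetric matrix whose blocks $(2a-1,2b)$ and $(2b,2a-1)$ equal $K_{ab}I_n$, and whose other blocks vanish. Its diagonal blocks are zero, $H\one=0$, and $\|H\|=\|K\|\le1$. Let $H_<$ be its strictly lower block triangular part, and set
\[
c=H_<\one,\qquad Q(y)=\tfrac12y^THy-c^Ty.
\]
By symmetry, $\one_\ell^TH\one_\ell=2\,\one_\ell^Tc$ for every $\ell$. This gives $Q(\one_\ell)=0$ and $\one^Tc=0$. It follows that $Q$ is invariant under translation along $\one$.

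By the definition of $c$, we have $(H\one_\ell)^{(\ell+1)}=c^{(\ell+1)}$. Also, every entry of $c$ in block $2a-1$ equals $\sum_{b<a}K_{ab}$, so $\|c\|_1\ge n|\sum_{a>b}K_{ab}|$. Hence $Q$ has properties (ii) and (iii).

\textbf{The cutoff.}
Let $r=r(y)$ be the distance from $y$ to the line $\R\one$, and let $r_0=\sqrt{2mn}+\|c\|$. Fix a smooth function $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $B\ge1$, define
\[
\chi(y)=\zeta\big(B^{-1}\log(r/r_0)\big),\qquad V=\chi Q,
\]
with $\chi=1$ when $r=0$. The points $t\one+\one_\ell$ satisfy $r<r_0$. So $V=Q$ near them, and $V$ inherits (ii) and (iii). The gradient of $V$ is bounded, because $V$ is invariant along $\one$ and vanishes for $r\ge r_0e^B$.

For $r\ge r_0$ we have
\[
|Q|\le\tfrac32r^2,\qquad\|\nabla Q\|\le2r,\qquad\|\nabla\chi\|\le\frac{C}{Br},\qquad\|\nabla^2\chi\|\le\frac{C}{Br^2},
\]
where $C$ depends only on $\zeta$. By the product rule, $\|\nabla^2V-\chi H\|\le6C/B$ everywhere. Choose $B$ so that $6C/B\le\tau$. Then $\|\nabla^2V\|\le1+\tau$. Since the diagonal blocks of $H$ vanish, those of $\nabla^2V$ have norm at most $\tau$. This proves (i).\hfill$\Box$

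\end{document}
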